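# Equal Weights Do Not Make Gaussian Mixtures Easy: Statistical Query Barriers from a Christoffel-Function Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard hard instance for learning a mixture of $k$ Gaussians in $\mathbb R^d$ has exponentially small weights. For a common covariance this is unavoidable: separated equal-weight mixtures can be clustered with a dimension exponent polylogarithmic in $k$. We show that, for statistical query algorithms, the saving disappears once the covariances may differ. Clustering an equal-weight mixture has complexity $d^{\Omega(k^{1/4})}$, even when every two components are at total variation distance $1-\varepsilon$. Without separation, estimating an equal-weight mixture to constant total variation error has complexity $d^{\Omega(k/\log k)}$. This exponent is within a logarithm of the one achievable for arbitrary weights. Both results come from curves in the mean–variance plane along which the Christoffel function, the largest weight compatible with $m$ prescribed moments, is only polynomially small in $m$.

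## 1 Introduction

The task is to learn a mixture of $k$ Gaussians in $\mathbb R^d$ whose means and covariances are unknown. For fixed $k$ this takes polynomial time (Moitra and Valiant, 2010; Belkin and Sinha, 2010), and the exponent of $d$ can be taken to be $O(k)$ (Bakshi et al., 2022). Diakonikolas, Kane and Stewart (2017) proved a matching $d^{\Omega(k)}$ lower bound for statistical query (SQ) algorithms. Their "parallel pancakes" instance uses Gauss–Hermite weights, the smallest of which is $e^{-\Omega(k)}$.

A recent line of work shows that these tiny weights matter. Buhai and Steurer (2023) gave quasi-polynomial algorithms for parallel pancakes with polynomially bounded weights. Anderson et al. (2024) cluster every separated mixture with a common covariance using an exponent polylogarithmic in $1/w_{\min}$, where $w_{\min}$ is the least weight. For separated mixtures of centered Gaussians they obtain a constant exponent. Diakonikolas et al. (2025) proved a $d^{\Omega(\log k)}$ SQ lower bound for equal weights.

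These results leave the general case open.

> Can mixtures with arbitrary means and covariances be learned, or clustered when separated, with a dimension exponent polylogarithmic in $1/w_{\min}$?

For SQ algorithms, we answer both parts negatively.

**The clustering barrier.** We construct an equal-weight mixture of $k=\Theta(m^4)$ Gaussians in the plane that matches all moments of $N(0,I_2)$ up to degree $m$ (Theorem 4.1). Each component lies on its own line through the origin, so the components are mutually singular. After slight smoothing, this gives a $d^{\Omega(k^{1/4})}$ lower bound for clustering with accuracy $2/k$, twice that of random guessing.

**The density-estimation barrier.** On the real line, $k=O(m\log m)$ equal-weight Gaussians can match $m$ moments of $N(0,1)$ while a constant fraction of them are point masses (Theorem 4.2). This gives a $d^{\Omega(k/\log k)}$ lower bound for density estimation.

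**Contributions.**

- A framework that bounds the Christoffel function of a curve of Gaussians through exact scaling identities (Section 3).
- Two equal-weight moment-matching mixtures with polynomially many components, where a common covariance requires exponentially many (Theorems 4.1 and 4.2).
- The resulting SQ lower bounds (Theorem 4.3).

| Work | Weights | Covariances | SQ lower bound |
|---|---|---|---|
| Diakonikolas, Kane and Stewart (2017) | down to $e^{-\Omega(k)}$ | common | $d^{\Omega(k)}$ |
| Diakonikolas et al. (2025) | equal | common | $d^{\Omega(\log k)}$ |
| **This paper**, separated components | equal | arbitrary | $d^{\Omega(k^{1/4})}$ |
| **This paper**, no separation | equal | arbitrary | $d^{\Omega(k/\log k)}$ |

### 1.1 Technical overview

**(a) Why point masses fail.** Suppose a finitely supported law matches $m$ Gaussian moments, with $m$ even. Since $\mathbb EX^m/\mathbb EX^{m-2}=m-1$, some atom lies at distance at least $\sqrt{m-1}$. Its weight is at most $\mathbb EX^m/(m-1)^{m/2}=e^{-\Omega(m)}$.

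**(b) Wide components carry the tails.** We use the Gaussians $N(a\sin\theta\cos\theta,\cos^2\theta)$, whose means are at most $a/2$. For small $\theta$, the likelihood ratio against $N(0,1)$ is a bump centered far away, at $a/\tan\theta$. These ratios are, up to normalization, dilations of one function. Integrating over dilations gives exact identities that control every test polynomial nonnegative on the curve. A fixed-point lemma of Kane (2015) then produces equal weights.

**(c) Rotation separates the components.** We apply this method to the radial law of a planar Gaussian. We then place copies of each component along equally spaced directions, with a different angular offset for each component.

**Scope.** The lower bounds apply to SQ algorithms in dimension $d\ge\operatorname{poly}(k/\varepsilon)$. We do not claim that the exponent $k^{1/4}$ is optimal.

### 1.2 Related work

The passage from moment matching to SQ hardness is due to Diakonikolas, Kane and Stewart (2017), building on Kearns (1998) and Feldman et al. (2017). Separated equal-weight mixtures can be clustered with exponent $\operatorname{poly}(k)$ (Bakshi et al., 2020). Recent work on density estimation (Do and Dao, 2026) and statistical rates (Bui, 2026) assumes a common covariance.

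The maximal-mass meaning of the Christoffel function is classical (Nevai, 1986). Fixed-point constructions of equal-weight quadratures were developed by Bondarenko, Radchenko and Viazovska (2013) and Kane (2015). Gilboa and Peled (2017) combined Kane's criterion with Bernstein inequalities, as we do. Ho and Nguyen (2016) used the heat equation to study cancellation between means and variances. The exponent in Lemma 3.2 parallels the one for Brownian exit from a square-root boundary (Breiman, 1967).

## 2 Preliminaries

**Notation.** The standard Gaussian law, in any dimension, is $\gamma$. Its univariate density is $\phi$, and $Z$ denotes a standard Gaussian. The symmetric Rayleigh law $\rho$ has density $\frac12|y|e^{-y^2/2}$. We write $\gamma(f)$ and $\rho(f)$ for expectations. Gaussians may be degenerate. Constants $c,C>0$ are absolute and may change between lines, $\asymp$ means equality up to such constants, and $m$ is sufficiently large.

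**Statistical queries.** A query to a distribution $P$ is a function $q:\mathbb R^d\to[-1,1]$ with a tolerance $\tau$. The oracle may return any number within $\tau$ of $P(q)$. An algorithm must succeed with probability $2/3$ against every such oracle.

**Heat extensions.** We identify $(\mu,s)\in\mathbb R\times[0,1]$ with $N(\mu,1-s)$. Throughout, $f$ is a univariate polynomial of degree at most $m$, and
$$F(\mu,s)=\mathbb Ef(\mu+\sqrt{1-s}\,Z).$$
This is a polynomial of total degree at most $m$. It satisfies $F(0,0)=\gamma(f)$, $F(\mu,1)=f(\mu)$ and $\partial_sF+\frac12\partial_\mu^2F=0$.

### 2.1 Auxiliary results

**Fact 2.1** (Zygmund, 1959; DeVore and Lorentz, 1993). *Let $g$ be a trigonometric polynomial of degree at most $m$ in $2\theta$, with integrals taken over one period.*

1. *$\|g\|_\infty\le Cm\int|g|$, $\ \|g'\|_\infty\le2m\|g\|_\infty$, and $\int|g'|\le2m\int|g|$.*
2. *$|g'(\theta_0)|\le Cm\int|g(\theta)|\min\{m,\ 1/(m\sin^2(\theta-\theta_0))\}\,d\theta$.*
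3. *An algebraic polynomial $p$ of degree at most $m$ satisfies $\max_{[0,\ell]}|p|\le Cm^2\ell^{-1}\int_0^\ell|p|$.*

Part 2 follows from F. Riesz's formula for trigonometric polynomials $T$ of degree at most $m$:
$$T'(x)=\frac1\pi\int_{-\pi}^{\pi}T(x+u)\sin(mu)\frac{\sin^2(mu/2)}{\sin^2(u/2)}\,du.$$

## 3 The Christoffel function of a curve of Gaussians

### 3.1 From maximal mass to equal weights

Fix a curve $\Gamma$ of Gaussians and a target moment functional $\Lambda$. For $z\in\Gamma$, put
$$\lambda(z)=\inf\{\Lambda(f):\ F\ge0\text{ on }\Gamma,\ F(z)=1\}.$$
A mixture supported on $\Gamma$ with the target moments gives $z$ weight at most $\lambda(z)$. When $\Gamma$ consists of all point masses, this is the classical Christoffel function.

An equal-weight mixture of $N$ components therefore needs $\lambda\ge1/N$ at each component. The hypothesis of the next lemma is a strengthening of this requirement, and it is sufficient. We include a proof of the form we use.

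**Lemma 3.1** (after Kane, 2015). *Let $\mathcal G$ be a finite-dimensional space of continuous, piecewise $C^1$ functions on a compact interval, containing the constants. Let $\Lambda$ be a linear functional with $\Lambda(1)=1$. Suppose that, for some $N_0>0$,*
$$\int|g'|\le N_0\Lambda(g)\qquad\text{for all nonnegative }g\in\mathcal G.\tag{3.1}$$
*Then for every integer $N>N_0$ there are points $x_1,\dots,x_N$ with $\frac1N\sum_jg(x_j)=\Lambda(g)$ for all $g\in\mathcal G$.*

*Proof.* Give $\mathcal G_0=\ker\Lambda$ an inner product. We may assume $\mathcal G_0\ne\{0\}$. A nonzero $v\in\mathcal G_0$ is nonconstant, so applying (3.1) to $\max v-v$ gives
$$0<\int|v'|\le N_0\max v.$$

Let $\nu_v$ be the probability measure with density proportional to $e^v$. Let $x_j(v)$ be its quantile at level $(j-\frac12)/N$, which is continuous in $v$. Splitting the interval into $N$ pieces of equal mass shows that
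$$\frac1N\sum_jv(x_j(v))\ \ge\ \nu_v(v)-\frac1N\int|v'|\ \ge\ \nu_v(v)-\frac{N_0}N\max v.$$

As $R\to\infty$, $\nu_{Ru}(u)$ increases to $\max u$. By Dini's theorem the convergence is uniform on the unit sphere of $\mathcal G_0$, where $\max u$ is bounded away from zero. Hence the last display is positive on a sphere $\|v\|=R$.

Define $\Phi:\mathcal G_0\to\mathcal G_0$ by $\langle\Phi(v),u\rangle=\frac1N\sum_ju(x_j(v))$. This map is continuous, and $\langle\Phi(v),v\rangle>0$ on that sphere. By Brouwer's theorem it has a zero, and the quantiles at that zero are the required points. ∎

In our applications $g$ is the restriction of $F$ to a curve, while $\Lambda$ is defined on $f$. If the restriction vanishes, (3.1) for $\pm f$ gives $\Lambda(f)=0$. So $\Lambda$ is well defined on restrictions.

### 3.2 Ellipses and scaling identities

For $a\ge2$ and $|b|\le1$, consider the ellipse
$$z_b(\theta)=(b\sin^2\theta+a\sin\theta\cos\theta,\ \sin^2\theta),\qquad|\theta|\le\pi/2.$$
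The restriction $g_b=F\circ z_b$ is a trigonometric polynomial of degree at most $m$ in $2\theta$, and $g_b(0)=\gamma(f)$. With $t=\tan\theta$, completing the square gives
$$h(t):=\int f(y)\,\phi(y)\,\phi(t(y-b)-a)\,dy=\cos\theta\;\phi(b\sin\theta+a\cos\theta)\;g_b(\theta).\tag{3.2}$$

Put $\psi(t)=\phi(t-a)+\phi(t+a)$. For $0<\beta<2$, define the absolutely convergent integrals
$$A(\beta)=\int_0^\infty\frac{\psi(t)-\psi(0)}{t^{1+\beta}}\,dt,\qquad D=\int_0^\infty\frac{\phi(t-a)-\phi(t+a)}t\,dt.$$
The second integrand is nonnegative, and its contribution on $[a,a+1]$ shows $D\ge c/a$. Fubini's theorem and the substitution $t\mapsto t|y-b|$ yield
$$\int_0^\infty\frac{h(t)+h(-t)-2h(0)}{t^{1+\beta}}\,dt=A(\beta)\,\gamma\big(f\,|y-b|^\beta\big),\tag{3.3}$$
$$\int_0^\infty\frac{h(t)-h(-t)}t\,dt=D\,\gamma\big(f\operatorname{sign}(y-b)\big).\tag{3.4}$$

At a zero of $A$, identity (3.3) compares $\gamma(f)$ with a positive average over the ellipse.

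**Lemma 3.2** (Mass balance). *There is an absolute $a_0$ such that, for $a_0\le a\le m$, some $\beta\in(0,1/a)$ with $\beta\asymp a\phi(a)$ has the following property. For every $f$, every $|b|\le1$ and every $0<\delta\le1/a$, the integral $H_\delta=\int_{|t|\ge\delta}h(t)|t|^{-1-\beta}dt$ satisfies*
$$\Big|H_\delta-\frac{2\phi(a)}\beta\,\delta^{-\beta}\,\gamma(f)\Big|\le C\delta^{2-\beta}m^2\phi(a)\|g_b\|_\infty.\tag{3.5}$$
*Moreover,*
$$|h^{(j)}(t)|\le Cm^j\phi(a)\|g_b\|_\infty\qquad(|t|\le1/a,\ \ j=1,2).\tag{3.6}$$

*Proof.* Write $A(\beta)=B(\beta)-2\phi(a)/\beta$, where
$$B(\beta)=\int_0^1\frac{\psi(t)-\psi(0)}{t^{1+\beta}}\,dt+\int_1^\infty\frac{\psi(t)}{t^{1+\beta}}\,dt.$$
Let $0<\beta\le1/a$. Since $\psi$ is even, Taylor's theorem bounds the first integral in absolute value by $Ca^2\phi(a-1)$. The second is at least $c/a$, by restriction to $[a,a+1]$, and at most $C/a$, by splitting at $a/2$. So $B(\beta)\asymp1/a$ for large $a$.

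It follows that $A(1/a)>0$, while $A(\beta)\to-\infty$ as $\beta\to0$. Let $\beta$ be a zero in between. Then $\beta=2\phi(a)/B(\beta)\asymp a\phi(a)$.

For $|\theta|\le1/a$, the function $u=b\sin\theta+a\cos\theta$ satisfies $|u-a|\le2/a$, $|u'|\le2$ and $|u''|\le2a$. Hence the $j$th derivative of $\cos\theta\,\phi(u)$ is $O(a^j\phi(a))$ for $j\le2$. Together with (3.2) and Fact 2.1(1), this proves (3.6).

Finally, the left side of (3.3) vanishes at our $\beta$. Its part over $[\delta,\infty)$ is $H_\delta-2h(0)\delta^{-\beta}/\beta$, where $h(0)=\phi(a)\gamma(f)$. Its part over $[0,\delta]$ has absolute value at most $\delta^{2-\beta}\sup_{|t|\le\delta}|h''(t)|$. This proves (3.5). ∎

## 4 Consequences: two constructions and their barriers

Complete proofs for this section are in Appendix A.

### 4.1 Separated components

**Theorem 4.1.** *For every large $m$ there is an equal-weight mixture of $k=\Theta(m^4)$ Gaussians on $\mathbb R^2$ whose moments up to degree $m$ equal those of $N(0,I_2)$. Each component is the law of $(\mu+\sigma Z)e$, where $e$ is a unit vector, $|\mu|\le C\sqrt{\log k}$ and $c/k\le\sigma\le1$. The $k$ lines $\mathbb Re$ are distinct and equally spaced.*

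*Proof sketch.* Lemmas 4.5 and 3.1 match the even moments of $\rho$ with $O(m^3)$ Gaussians. Each is copied along $O(m)$ directions.

### 4.2 Nearly linearly many moments

**Theorem 4.2.** *For every large $k$ there is an equal-weight mixture of $k$ Gaussians on $\mathbb R$ that matches the first $m=\Theta(k/\log k)$ moments of $N(0,1)$. All variances are at most $1$, all means are $O(\sqrt{\log\log k})$, and at least $ck$ components are point masses.*

*Proof sketch.* Fix the point masses first. Lemmas 4.6 and 4.7 verify (3.1) for the functional that remains after subtracting them.

### 4.3 The statistical query barriers

A map $\mathbb R^d\to[k]$ has *clustering accuracy* $\alpha$ if, after the best permutation of labels, it identifies the component of a random sample with probability $\alpha$.

**Theorem 4.3.** *For each task below, every SQ algorithm makes more than $e^{\sqrt d/100}$ queries or uses a tolerance smaller than $d^{-m/8}$.*

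*(a) Let $k=\Theta(m^4)$ be as in Theorem 4.1, let $0<\varepsilon\le0.1$, and let $d\ge(k/\varepsilon)^C$. Consider equal-weight mixtures of $k$ Gaussians on $\mathbb R^d$ with pairwise total variation distances at least $1-\varepsilon$ and covariances between $c\varepsilon^2k^{-4}I$ and $I$. The tasks are:*

- *distinguishing the mixture from $N(0,I_d)$;*
- *estimating it to total variation error $0.3$;*
- *finding a map with clustering accuracy at least $2/k$.*

*(b) Let $m=\Theta(k/\log k)$ be as in Theorem 4.2, and let $d\ge k^C$. Consider equal-weight mixtures of $k$ Gaussians on $\mathbb R^d$ with covariances between $k^{-8}I$ and $I$. The task is estimating the mixture to total variation error $c$.*

*Proof sketch.* Smooth each construction and hide it in a random subspace. Any one query, or any one output, is informative about a negligible fraction of the subspaces.

**Remark 4.4** (What is ruled out). Tolerance $\tau$ is the accuracy provided by about $\tau^{-2}$ samples. Since $d$ may be arbitrarily large, the theorem excludes SQ complexity $d^{\operatorname{polylog}(1/w_{\min})}$ even when this is multiplied by an arbitrary function of $k$, the accuracy and the condition number.

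### 4.4 Supporting lemmas

**Lemma 4.5** (Rayleigh mass bound). *There is an absolute $c_0>0$ with the following property. Let $a\ge2$ satisfy $a^2\phi(a)=c_0/m^2$. If $f$ is even and $g_0\ge0$, then $\int_0^{\pi/2}g_0\le Cm^2\rho(f)$.*

For the Gaussian target we use the region
$$\Omega_a=\{(\mu,s):\ 0\le s\le1,\ |\mu|\le s+a\sqrt{s(1-s)}\}.$$
It contains every ellipse $z_b$ with $|b|\le1$. Its boundary consists of the arcs $z_1([0,\pi/2])$ and $z_{-1}([-\pi/2,0])$, together with the segment $[-1,1]\times\{1\}$ of point masses.

**Lemma 4.6** (Gaussian mass bound). *Let $a\ge2$ satisfy $1\le a\phi(a)\log m\le2$. If $F\ge0$ on $\Omega_a$, then*
$$\int_{-\pi/2}^{\pi/2}g_b\le C\log m\;\gamma(f)\quad(|b|\le1),\qquad\int_{-1}^1f\le C\gamma(f).$$

**Lemma 4.7** (Variation bound). *Let $a\ge2$ satisfy $a\phi(a)\log m=1$. If $F\ge0$ on $\partial\Omega_a$, then $F\ge0$ on $\Omega_a$, and the variation of $F$ along $\partial\Omega_a$ is at most $Cm\log m\;\gamma(f)$.*

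## 5 Discussion

### 5.1 Context and comparisons

Anderson et al. (2024) treat separated mixtures in which only the means vary, and those in which only the covariances vary. Theorem 4.3(a) shows that their two guarantees have no common extension in the SQ model. Our instances use both freedoms together: a slight shift and a slight reduction in variance let a component of weight $1/k$ control a distant part of the tail.

### 5.2 Open problems

- **The separated exponent.** Can $k^{1/4}$ be raised to $k^{1-o(1)}$? The components in Theorem 4.2 may overlap or coincide, so that theorem does not decide this.
- **The logarithm.** Can $k/\log k$ be replaced by $k$ at constant accuracy?
- **Other algorithms.** Parallel pancakes are hard under lattice assumptions (Bruna et al., 2021). We do not know a reduction to the mixtures built here.

### 5.3 Conclusion

With arbitrary covariances, equal weights permit SQ lower bounds whose exponent is polynomial in $k$. For density estimation, they save at most a logarithmic factor in the exponent over the known algorithm for arbitrary weights.

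## A Deferred proofs

### A.1 The Rayleigh mass bound

*Proof of Lemma 4.5.* Take $c_0\le1/3$, to be fixed in Step 3. Until then, constants do not depend on $c_0$. For large $m$ we have $a_0\le a\le m$, $e^{a^2/2}\ge a^2m^2$ and $m^\beta\le2$.

Write $g=g_0$. Since $f$ is even, $g$ and $h$ are even, and $g$ is a polynomial of degree at most $m$ in $\cos^2\theta$. All $\theta$-integrals in this proof are over $[0,\pi/2]$ or subsets of it. Put
$$J=\int g(\theta)\,\phi(a\cos\theta)\cos\theta\,d\theta.$$

*Step 1 ($J$ controls $\int g$).* Let $E=\{\theta:\cos\theta\le1/(am)\}$. Apply Fact 2.1(3) in the variable $\cos^2\theta\in[0,a^{-2}]$, where $\phi(a\cos\theta)\ge\phi(1)$. This gives $\max_Eg\le Ca^2m^2J$, and so
$$\int_Eg\le CamJ.\tag{A.1}$$

Outside $E$ we have $\phi(a\cos\theta)\cos\theta\ge\phi(a)/2$. This is immediate when $\cos\theta\ge\frac12$. Otherwise the left side is at least $\phi(a)e^{3a^2/8}/(am)\ge\phi(a)$. Since $am\phi(a)\le1$, we obtain
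$$\phi(a)\int g\le CJ,\qquad\phi(a)\|g\|_\infty\le CmJ,\tag{A.2}$$
where the second bound uses Fact 2.1(1).

*Step 2 ($J$ controls $g(0)$).* Take $\delta=1/m$. By (3.2),
$$H_\delta\le2m^\beta\int_{\tan\theta\ge1/m}g(\theta)\,\frac{\phi(a\cos\theta)}{\sin\theta}\,d\theta.$$
On the part of this range outside $E$ we have $\sin\theta\cos\theta\ge c/(am)$, so that part contributes at most $CamJ$. By (A.1), so does $E$.

By (A.2), the error in (3.5) is at most $CmJ$. Since $\phi(a)/\beta\asymp1/a$ and $\delta^{-\beta}\ge1$, we conclude that
$$g(0)=\gamma(f)\le Ca^2mJ.\tag{A.3}$$

*Step 3 ($\rho(f)$ controls $J$).* Use (3.3) with $b=0$ and exponent $1$. Note that $dt/t^2=d\theta/\sin^2\theta$ and $\gamma(f|y|)=\gamma(|y|)\rho(f)$. With $\omega(x)=(e^{a^2x^2/2}-1)/x^2$, the identity becomes
$$W\rho(f)=\int g\,\omega(\sin\theta)\cos\theta\,d\theta+\int\frac{g\cos\theta-g(0)}{\sin^2\theta}\,d\theta,\tag{A.4}$$
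where $W$ does not depend on $f$.

Taking $f=1$ gives $W=\int_0^1\omega-1$. We have $\omega\ge a^2/2$, so $W>0$. Splitting the integral at $\frac12$ gives $W\le Ce^{a^2/2}/a^2$. Also $\omega(x)\ge\frac12e^{a^2x^2/2}$ on $(0,1]$, as one checks according to whether $e^{a^2x^2/2}\ge2$. Thus the first integral in (A.4) is at least $J/(2\phi(a))$.

Since $g\ge0$, the second integrand is at least
$$Q(\theta)=\frac{g(\theta)\cos^2\theta-g(0)}{\sin^2\theta}.$$
This is a polynomial of degree at most $m$ in $\sin^2\theta$. It is therefore orthogonal on $[0,\pi/2]$ to $\cos2n\theta$, where $n=m+1$. Hence
$$\int Q=2\int Q\sin^2n\theta\ \ge\ -2g(0)\int\frac{\sin^2n\theta}{\sin^2\theta}\,d\theta=-\pi n\,g(0).$$

Combining these bounds with (A.3),
$$\phi(a)W\rho(f)\ \ge\ \tfrac12J-Cm^2a^2\phi(a)J=(\tfrac12-Cc_0)J.$$
Fix $c_0$ so that $Cc_0\le\frac14$. Then $J\le C\rho(f)/a^2$, and (A.2) gives $\int g\le C\rho(f)/(a^2\phi(a))\le Cm^2\rho(f)$. ∎

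### A.2 The separated construction

*Proof of Theorem 4.1.* Take $a$ as in Lemma 4.5, so $a=O(\sqrt{\log m})$. Put $\eta=c_1/m^4$ for a small constant $c_1$.

*The radial law.* Suppose $f$ is even and $g_0\ge0$ on $[0,\pi/2-\eta]$. Let $\xi=\max\{0,-\min g_0\}$. Applying Lemma 4.5 and Fact 2.1(1) to $f+\xi$ gives
$$\int|g_0'|\le Cm^3(\rho(f)+\xi),\qquad\|g_0'\|_\infty\le Cm^4(\rho(f)+\xi).$$
Every value of $g_0$ is attained on $[0,\pi/2]$. So $\xi\le\eta\|g_0'\|_\infty\le\frac12(\rho(f)+\xi)$ when $c_1$ is small. Therefore $\xi\le\rho(f)$, and (3.1) holds on $[0,\pi/2-\eta]$ with $\Lambda=\rho$ and $N_0=Cm^3$.

Lemma 3.1 now supplies $N=\Theta(m^3)$ angles $\theta_0,\dots,\theta_{N-1}$ in this interval. The variables $Y_i\sim N(a\sin\theta_i\cos\theta_i,\cos^2\theta_i)$ satisfy
$$\frac1N\sum_i\mathbb Ef(Y_i)=\rho(f)\qquad\text{for all even }f\text{ of degree at most }m.\tag{A.5}$$

*The directions.* Let $M\in\{m+1,m+2\}$ be odd, and put $k=NM$. For $0\le i<N$ and $0\le j<M$, let $e_{ij}$ be the unit vector at angle $2\pi j/M+\pi i/k$. Since $M$ is odd, these angles run through all multiples of $\pi/k$ modulo $\pi$. Our components are the laws of $Y_ie_{ij}$. They have $|\mu|\le a/2$ and $\sigma\ge\sin\eta\ge c/k$.

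*The moments.* Let $p$ be a polynomial on $\mathbb R^2$ of degree at most $m$. Let $f(y)$ be the average of $p(ye)$ over all unit vectors $e$. This is an even polynomial of degree at most $m$, and polar coordinates give $\gamma(p)=\rho(f)$. Because $M>m$, we have $\frac1M\sum_jp(ye_{ij})=f(y)$ for every $i$ and $y$. By (A.5), the mixture gives $p$ expectation $\gamma(p)$. ∎

### A.3 The Gaussian mass and variation bounds

*Proof of Lemma 4.6.* Fix $b$, and put $I=\int_{-\pi/2}^{\pi/2}g_b$ and $\delta=m^{-2}$. Then $\|g_b\|_\infty\le CmI$. Since $\beta\asymp1/\log m$, we have $|t|^\beta\asymp1$ for $\delta\le|t|\le1/\delta$. By (3.5),
$$H_\delta\le\frac{C\gamma(f)}a+\frac{C\phi(a)I}m.$$

For a lower bound, use (3.2) and $|b\sin\theta+a\cos\theta|\le\sqrt{a^2+1}$:
$$h(t)\frac{dt}{|t|}=g_b(\theta)\,\frac{\phi(b\sin\theta+a\cos\theta)}{|\sin\theta|}\,d\theta\ \ge\ c\,\phi(a)\,g_b(\theta)\,d\theta.\tag{A.6}$$
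The angles with $|t|\notin[\delta,1/\delta]$ have measure at most $4\delta$, so they contribute at most $I/2$ to $I$. Hence $H_\delta\ge c\phi(a)I$. For large $m$, the two bounds imply
$$c\,\phi(a)I\le H_\delta\le C\gamma(f)/a.$$
This proves $I\le C\log m\;\gamma(f)$.

Next split the integral in (3.4) into three ranges and bound each in absolute value.

- The range $t\le\delta$ contributes at most $C\delta m^2\phi(a)I=C\phi(a)I$, by (3.6).
- The range $\delta\le t\le1/\delta$ contributes at most $CH_\delta$, because $h\ge0$.
- The range $t\ge1/\delta$ contributes at most $C\delta\|g_b\|_\infty\le CI/m$, by the equality in (A.6).

Each contribution is at most $C\gamma(f)/a$. Since $D\ge c/a$, we get $|\gamma(f\operatorname{sign}(y-b))|\le C\gamma(f)$. Subtracting the case $b=1$ from the case $b=-1$ gives $\int_{-1}^1f\phi\le C\gamma(f)$. On $[-1,1]$ we have $f\ge0$ and $\phi\ge\phi(1)$, which proves the second claim. ∎

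*Proof of Lemma 4.7.* Let $(\mu,s)$ be an interior point and $B_u$ a standard Brownian motion. The process $F(\mu+B_u,s+u)$ is a martingale. It is bounded until its argument reaches $\partial\Omega_a$, which happens by time $1-s$. Optional stopping gives $F(\mu,s)\ge0$.

Lemma 4.6 and Fact 2.1(1) now bound the variation along the two arcs by $Cm\log m\;\gamma(f)$. It remains to bound $\int_{-1}^1|f'|$.

*Step 1 (horizontal segments).* We claim that, for $0<s\le1$,
$$\int_{-\sqrt s}^{\sqrt s}F(\mu,s)\,d\mu\le C\sqrt s\;\gamma(f),\tag{A.7}$$
and that the integrand is nonnegative.

The polynomial $f_s(y)=F(\sqrt s\,y,s)$ has $\gamma(f_s)=\gamma(f)$, and its heat extension is $(\mu,s')\mapsto F(\sqrt s\,\mu,ss')$. Let $a'=\sqrt{a^2-1}$, which satisfies $1\le a'\phi(a')\log m\le2$. For $0\le v\le u\le1$,
$$u+a'\sqrt{1-u^2}\ \le\ \min\big\{a,\ u+a\sqrt{1-u^2}\big\}\ \le\ v+a\sqrt{1-v^2}.$$
The first inequality uses Cauchy–Schwarz and $a'\le a$. The second uses concavity of the right side on $[0,u]$.

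Taking $u=\sqrt{s'}$ and $v=\sqrt{ss'}$ shows that $(\mu,s')\mapsto(\sqrt s\,\mu,ss')$ maps $\Omega_{a'}$ into $\Omega_a$. So Lemma 4.6 applies to $f_s$ with parameter $a'$, and the claim follows.

*Step 2 (differentiating along the ellipses).* Since $z_b'(\pi/2)=(-a,0)$, we have $g_b'(\pi/2)=-af'(b)$. Put $K(\theta)=\min\{m,1/(m\cos^2\theta)\}$, whose integral is at most $C$. Fact 2.1(2) gives
$$a\int_{-1}^1|f'|\le Cm\int_{-1}^1\int_{-\pi/2}^{\pi/2}g_b(\theta)K(\theta)\,d\theta\,db.$$

Consider first the region $|b|+a\cos\theta\le1$. There the point $(\mu,s)=z_b(\theta)$ has $s\ge\frac12$ and $|\mu|\le\sqrt s$. For fixed $\theta$ we have $d\mu=s\,db$. By (A.7), this region contributes at most $C\gamma(f)$ to the double integral.

In the remaining region, $K(\theta)\le\min\{m,\ a^2/(m(1-|b|)^2)\}$. This bound integrates over $b$ to at most $4a$. By Lemma 4.6, the region contributes at most $Ca\log m\;\gamma(f)$. Dividing by $a$ completes the proof. ∎

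### A.4 The one-dimensional construction

*Proof of Theorem 4.2.* Given $m$, take $a$ as in Lemma 4.7 and put $L=\lceil m\log m\rceil$. Let $y_1,\dots,y_L$ be the midpoints of $L$ equal subintervals of $[-1,1]$.

Suppose $F\ge0$ on $\partial\Omega_a$. By Lemmas 4.6 and 4.7 there is an absolute $C_1\ge1$ such that the variation of $F$ along $\partial\Omega_a$ is at most $C_1L\gamma(f)$, and
$$\sum_jf(y_j)\le\frac L2\int_{-1}^1f+\int_{-1}^1|f'|\le C_1L\gamma(f).$$

Choose the largest $m$ with $3C_1L\le k$. Then $m\asymp k/\log k$ and $L\asymp k$. Define
$$\Lambda(f)=\frac{k\gamma(f)-\sum_jf(y_j)}{k-L}.$$
We have $\Lambda(1)=1$, and $(k-L)\Lambda(f)\ge2C_1L\gamma(f)$ whenever $F\ge0$ on $\partial\Omega_a$. So (3.1) holds along $\partial\Omega_a$ with $N_0=(k-L)/2$.

Lemma 3.1 gives $k-L$ Gaussians on $\partial\Omega_a$ whose average represents $\Lambda$. Adding the $L$ point masses at the $y_j$ gives the required mixture. All its means are at most $1+a/2=O(\sqrt{\log\log k})$ in absolute value. ∎

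### A.5 The statistical query barriers

*Proof of Theorem 4.3.* We follow the correlation argument of Diakonikolas, Kane and Stewart (2017).

*Step 1 (smoothing).* Let $X\in\mathbb R^r$ follow the mixture of Theorem 4.1 ($r=2$) or Theorem 4.2 ($r=1$). Let $P=\frac1k\sum_jP_j$ be the law of $\sqrt{1-\zeta}\,X+\sqrt\zeta\,Z$. We take $\zeta=c\varepsilon^2k^{-4}$ in (a) and $\zeta=k^{-8}$ in (b).

The law $P$ still matches $m$ Gaussian moments. Each $P_j=N(\mu,\Sigma)$ has $\zeta I\preceq\Sigma\preceq I$ and
$$1+\chi^2(P_j\,\|\,\gamma)=\frac{\exp(\mu^\top(2I-\Sigma)^{-1}\mu)}{\sqrt{\det(\Sigma(2I-\Sigma))}}\le\frac{k^C}\zeta=:R.$$
By convexity, $\chi^2(P\,\|\,\gamma)\le R$ as well.

*Step 2 (separation).* In (a), surround each line by a double cone of half-angle $\pi/(40k)$. These cones are disjoint, and their union $S$ has $\gamma(S)=1/20$. A sample $\sqrt{1-\zeta}\,Ye+\sqrt\zeta\,Z$ lies in its own cone unless $|Y|\le Ck\sqrt\zeta\,\|Z\|$. The density of $Y$ is at most $Ck$, so this exception has probability at most $Ck^2\sqrt\zeta\le\varepsilon/2$. Hence the components are at pairwise distance at least $1-\varepsilon$, and $P(S)-\gamma(S)\ge\Delta:=0.9$.

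In (b), let $S$ be the union of the intervals of radius $\zeta^{1/4}$ around the points $\sqrt{1-\zeta}\,y_j$. Then $\gamma(S)\le1/k$ and $P(S)\ge(L/k)(1-\sqrt\zeta)$. So $P(S)-\gamma(S)\ge\Delta$ for an absolute $\Delta>0$.

*Step 3 (hidden subspaces).* Independent uniform unit vectors in $\mathbb R^d$ have inner product exceeding $d^{-1/4}/2$ in absolute value with probability at most $2e^{-\sqrt d/8}$. A union bound gives a family $\mathcal U$ of $\lfloor e^{\sqrt d/20}\rfloor$ matrices $U\in\mathbb R^{d\times r}$ with orthonormal columns and $\|U^\top U'\|_{\mathrm{op}}\le d^{-1/4}$ for $U\ne U'$.

For a law $Q$ on $\mathbb R^r$, let $Q^U$ be the law under which $U^\top x\sim Q$ and the orthogonal part of $x$ is an independent standard Gaussian. Then $P^U=\frac1k\sum_jP_j^U$ belongs to the class in the theorem.

Suppose $Q$ matches $\ell\ge0$ Gaussian moments and $\chi^2(Q\,\|\,\gamma)\le R$. We claim that, for $|q|\le1$ and $\tau^2\ge2Rd^{-(\ell+1)/4}$,
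$$\#\{U\in\mathcal U:\ |Q^U(q)-\gamma(q)|>\tau\}\le2R/\tau^2.\tag{A.8}$$

To prove this, put $G_U=dQ^U/d\gamma-1$. It has squared $L^2(\gamma)$ norm at most $R$ and no Hermite terms of degree at most $\ell$. Conditional expectation from one subspace to another acts on degree-$j$ Hermite coefficients through the $j$th tensor power of $U^\top U'$. Hence $|\langle G_U,G_{U'}\rangle|\le Rd^{-(\ell+1)/4}\le\tau^2/2$ for $U\ne U'$. If the set in (A.8) has $n$ elements, Cauchy–Schwarz with suitable signs gives
$$n^2\tau^2\le\Big\|\sum_U\pm G_U\Big\|^2\le nR+n^2\tau^2/2,$$
which proves the claim.

*Step 4 (queries).* Choose the constant in the lower bound on $d$ so that $d^{1/4}\ge8Rk^2$ and $2Rd^{m/4}\le e^{\sqrt d/100}$. Then (A.8) applies to $P$ with $\ell=m$ and $\tau=d^{-m/8}$.

Consider an algorithm with at most $e^{\sqrt d/100}$ queries, each of tolerance at least $\tau$. Let the oracle return $\gamma(q)$ whenever that answer is valid. Fix the algorithm's random bits and run it on the answers $\gamma(q)$. By (A.8), this transcript is valid for $P^U$ for all but $e^{\sqrt d/50}$ of the matrices $U$.

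For uniform $U\in\mathcal U$, the algorithm therefore returns the same output on $P^U$ as on $\gamma$ with probability $1-o(1)$. This rules out distinguishing. It remains to show that a fixed output solves either of the other tasks for only a $o(1)$ fraction of $\mathcal U$.

*Step 5 (outputs).* Suppose a fixed distribution is within total variation distance $\Delta/3$ of $P^{U_0}$. Put $S_0=\{x:U_0^\top x\in S\}$. If the distribution is also within $\Delta/3$ of $P^U$, then
$$P^U(S_0)-\gamma(S_0)\ge\Delta/3>\tau.$$
By (A.8), this holds for at most $e^{\sqrt d/100}$ matrices $U$. This proves both density-estimation claims.

Finally, suppose a fixed map $\kappa:\mathbb R^d\to[k]$ has clustering accuracy at least $2/k$ on $P^U$. For every permutation $\pi$ we have $\frac1k\sum_j\gamma(\kappa=\pi(j))=1/k$. Hence some pair $(i,j)$ satisfies
$$P_j^U(\kappa=i)-\gamma(\kappa=i)\ge1/k.$$
Apply (A.8) to each $P_j$ with $\ell=0$ and tolerance $1/(2k)$. Summing over the $k^2$ pairs leaves at most $8Rk^4=o(|\mathcal U|)$ such matrices $U$. This proves the clustering claim. ∎

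## References

- P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari and D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv preprint, 2024.
- A. Bakshi, I. Diakonikolas, S. B. Hopkins, D. M. Kane, S. Karmalkar and P. K. Kothari. Outlier-robust clustering of Gaussians and other non-spherical mixtures. *FOCS*, 2020.
- A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari and S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*, 2022.
- M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.
- A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 2013.
- L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.
- J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.
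- R.-D. Buhai and D. Steurer. Beyond parallel pancakes: quasi-polynomial time guarantees for non-spherical Gaussian mixtures. *COLT*, 2023.
- Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.
- R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
- I. Diakonikolas, D. M. Kane, S. Karmalkar, J. C. H. Lee and T. Pittas. On learning parallel pancakes with mostly uniform weights. *ICML*, 2025.
- I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.
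- S. Gilboa and R. Peled. Chebyshev-type quadratures for doubling weights. *Constructive Approximation*, 2017.
- N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 2016.
- D. M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the AMS*, 2015.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
- A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
- P. Nevai. Géza Freud, orthogonal polynomials and Christoffel functions: a case study. *Journal of Approximation Theory*, 1986.
- A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.
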